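\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Bus-Voltage Guarantees for DC Microgrids with Contained Converter Voltages:\\ A Sharp Scalability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested distributed controllers for DC microgrids use saturation to contain every converter voltage in a prescribed band, whatever the size of the grid. The loads, however, are connected to the buses. This paper asks whether the bus-voltage excursions are also bounded independently of the size. We consider linear RLC microgrids of arbitrary topology under three local bounds: per unit of bus capacitance, the load conductance is at least $a>0$ and the incident branch conductance is at most $b$, and all branch time constants are at most $T$. With $T_0=\min\{T,1/a\}$, the answer is positive for every contained controller if $bT_0<\frac12(1+aT_0)(1+\sqrt{aT_0})^2$. Above this threshold it is negative for every contained controller, even a centralized one. The worst excursion over the class, after one simultaneous load step that is bounded at each bus, is then $N^{\kappa^*+o(1)}$. Here $N$ is the ratio of the total to the smallest capacitance, and we give a formula for $\kappa^*\in(0,\frac12)$. Polynomial growth already occurs on radial grids built from the components of a published case study. On those grids, the nested integral controller exhibits it for arbitrarily small steps if its integrator is sufficiently slow.
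\end{abstract}

\section{Introduction}
DC microgrids (MGs) are meant to grow by the addition of distributed generators (DGs), lines and loads, without a redesign of their controllers. Their safety guarantees should therefore survive this growth. A central guarantee is that voltages remain near their nominal value during transients.

Skaga, Sadabadi and Bergna-Diaz \cite{slow} address this requirement through \emph{voltage containment}. In their nested controller, each converter command passes through saturation functions, so it stays in a prescribed band at all times and in every network. They then study large-signal stability for an arbitrary number of DGs. Variants with other time-scale separations appear in \cite{fast,inner}, and an AC counterpart in \cite{ac}.

\subsection{Research Gap}
Containment constrains the sources of an RLC network, while the loads see its capacitor voltages. In \cite{slow}, the acceptability of the bus voltages is checked by simulation. This leaves a natural question: \emph{does containment at the converters give a bound at the buses that is independent of the network size?}

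Energy arguments do not settle it. They underlie the Lyapunov functions in \cite{slow,inner} and the recent safety certificate of \cite{safe}, which compares the energy of the whole network with the least local energy of an unsafe state. When all $N$ buses are disturbed, such a comparison allows the entire energy to gather at one bus, and gives a bound of order $\sqrt N$. Scalable input-to-state stability \cite{siss} uses the appropriate maximum norm, but the small-gain conditions given there are only sufficient. The scale fragilities of \cite{fragile} concern loss of stability, which cannot occur in the damped passive networks considered here. We know of no earlier result that determines the threshold for this problem, the growth rate beyond it, or whether a better controller can change either.

\subsection{Contributions}
We answer these questions for the electrical model of \cite{slow}, with heterogeneous components subject to local bounds.
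\begin{enumerate}
\item Below an explicit threshold, every contained controller gives a size-independent bus-voltage bound. Above it, the exponent $\frac12$ of the energy argument can be replaced by any exponent larger than an explicit $\kappa^*<\frac12$ (Theorem~\ref{thm:upper}).
\item Both the threshold and the exponent are sharp over the class. The best contained controller facing one load step has the same exponent as the worst one facing arbitrary bounded load variations (Theorem~\ref{thm:sharp}).
\item On an explicit family of networks with a DG at every bus, the obstruction is containment itself. Steps above a fixed multiple of the band cause polynomial growth under every contained controller (Theorem~\ref{thm:lower}). Steps below another fixed multiple are handled uniformly by local feedback (Theorem~\ref{thm:active}). For the controller of \cite{slow} with a slow integrator, only the part of the band assigned to the proportional channel counts in the first statement.
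\end{enumerate}

Several tools are borrowed. The reduction of an $\ell^p$ estimate to a two-point inequality comes from the theory of symmetric Markov semigroups \cite{lp,hkv}. The dependence of the $\ell^p$ spectrum of a tree on $p$ is classical \cite{trees}; see \cite{bhk} for general graphs. Frequency-wise separation of heterogeneous components is in the spirit of \cite{lv}. Finally, bounded inputs cannot globally stabilize an exponentially unstable linear system \cite{ssy}, and our lower bound is a quantitative analogue for networks that are stable at every finite size.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} proves the main results. Section~\ref{sec:guide} derives design guidelines, Section~\ref{sec:case} treats the component values of \cite{slow}, and Section~\ref{sec:conc} concludes.

\section{System Modeling and Control Framework}\label{sec:model}
We write $\jmath$ for the imaginary unit, $\hat f$ for a Laplace transform, $*$ for convolution on $[0,\infty)$, and $1_{\mathcal S}$ for the indicator vector of a set $\mathcal S$. The maximum norm is $\|\cdot\|_\infty$. For a vector indexed by the buses, $\|\phi\|_p=(\sum_kC_k|\phi_k|^p)^{1/p}$, where $C_k$ is the capacitance of bus $k$. Matrices carry the induced norms.

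\subsection{Electrical Model}
A \emph{branch} $e$ is either a DG $i$ attached to a bus $k$, or a line $j$ from a bus $k$ to a bus $l$. We write $e\sim k$ for incidence. As in \cite{slow}, the converters are ideal voltage sources, and the loads have a constant-impedance part and a current part:
\begin{subequations}\label{eq:mg}
\begin{align}
L_i\dot I_i&=u_i-V_k-R_iI_i,\\
L_j\dot I_j&=V_k-V_l-R_jI_j,\\
C_k\dot V_k&=\sum_{e\sim k}\pm I_e-G_kV_k-I_k^{\rm cte}-C_kd_k(t).
\end{align}
\end{subequations}
The sign is positive for currents entering the bus, and $d_k$ is the load variation per unit capacitance. All $L_e,R_e,C_k,G_k$ are positive. We set $T_e=L_e/R_e$, and collect the voltages $V_k$ and $R_eI_e$ in the state $z$.

\begin{assumption}[Local Bounds]\label{ass}
For given $a,b,T>0$, every bus and every branch satisfy
\[
G_k\ge aC_k,\qquad \sum_{e\sim k}\frac1{R_e}\le bC_k,\qquad T_e\le T.
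\]
\end{assumption}

We call such an MG \emph{admissible}. Its topology and DG placement are arbitrary. Its \emph{size} is $N=\sum_kC_k/\min_kC_k$, which is the number of buses when the capacitors are equal. Unless stated otherwise, time is measured in units of $T_0=\min\{T,1/a\}$. Writing $a_\pm=1\pm a$, we then have
\begin{equation}\label{eq:norm}
0<a\le1,\qquad T\ge1,\qquad a_-(1-T_e)\ge0.
\end{equation}

The stored energy is a strict Lyapunov function for the unforced network, so its state matrix is Hurwitz. A tilde will denote the deviation from the unique steady state with $d=0$ and all $u_i=V^*$, the center of the voltage band.

Let $\Gamma=\mathrm{diag}(G_k/C_k)$, and define
\begin{align*}
(\mathcal Y(s)\phi)_k&=\frac1{C_k}\sum_{e\sim k}\frac{\phi_k-\phi_{e\setminus k}}{R_e(1+sT_e)},\\
Z(s)&=(s+\Gamma+\mathcal Y(s))^{-1}.
\end{align*}
Here $\phi_{e\setminus k}$ is the value at the other end of a line, and is zero for a DG. The matrix $Z$ is the transfer function from $-d$ to $\tilde V$, and has no poles in $\re s\ge0$. Its impulse response is denoted by $K(t)$.

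\subsection{Contained Controllers}
A measurable input $u$ is \emph{contained} if $|u_i(t)-V^*|\le\Delta$ for all $i$ and $t\ge0$. A controller is contained if it produces only such inputs. The main example is the nested controller of \cite{slow}:
\begin{subequations}\label{eq:nested}
\begin{align}
u_i&=V^*+\Delta_1\tanh(v_i/\Delta_1)\nonumber\\
&\quad-\Delta_2\tanh\big(k_p(\Lambda_iI_i-\lambda_i)\big),\\
\tau_i\dot v_i&=-\rho(v_i)v_i+k_v\big(\sigma(\lambda_i)-\Lambda_iI_i\big).
\end{align}
\end{subequations}
Here $\Delta_1>0$, $\Delta_2\ge0$, $\Delta_1+\Delta_2=\Delta$, and $1/\Lambda_i$ is the rated current. The leakage and the saturated set-point satisfy $0\le\rho\le\alpha$ and $|\sigma|\le\sigma_{\max}$. The signal $\lambda$ comes from a distributed outer loop, whose form we will not need.

Fix $\Delta,\delta>0$. A \emph{load step} is a variation $d(t)=\delta1_{\mathcal S}$, $t\ge0$, for some set $\mathcal S$ of buses. Starting from $\tilde z(0)=0$, define
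\begin{align*}
X^+(n)&=\sup_{\rm MG}\ \sup_{\|d(t)\|_\infty\le\delta}\ \sup_u\ \sup_{t\ge0}\|\tilde V(t)\|_\infty,\\
X^-(n)&=\sup_{\rm MG}\ \max_{\text{load steps}}\ \inf_u\ \sup_{t\ge0}\|\tilde V(t)\|_\infty,
\end{align*}
where the MG is admissible with $N\le n$, and $u$ is contained. In $X^-$, the input is chosen with full knowledge of the network and of the step. Thus the worst-case excursion of any contained control design lies between $X^-$ and $X^+$.

\section{Bus-Voltage Containment Analysis}\label{sec:main}
We first define the exponent, then prove the upper bound, and finally construct networks that attain it.

\subsection{The Threshold and the Exponent}
For $q>1$ and $0\le\kappa<\frac12$, let
\begin{gather*}
A=\frac{q^{1-\kappa}+q^\kappa}{1+q},\qquad B=\frac{q^{1-\kappa}-q^\kappa}{1+q},\\
\Psi(q,\kappa)=\frac{a_+^2+a_+\sqrt{a_+^2(1-A^2)+4aB^2}}{2B^2}.
\end{gather*}
Note that $0<B<A\le1$. We define
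\begin{equation}\label{eq:kappa}
b_\kappa=\inf_{q>1}\Psi(q,\kappa),\qquad
\kappa^*=\inf\{\kappa:\ b<b_\kappa\}.
\end{equation}
These quantities compare a family of ellipses with a parabola. For $q\ge1$ and complex $\mu\ne0$, put
\begin{gather*}
w(q,\mu)=1-\frac{\mu+q/\mu}{1+q},\\
\Pi=\{w\in\mathbb C:\ (\im w)^2\le a_+^2(\re w+a)\}.
\end{gather*}
The set $\Pi$ is closed and convex, and it contains $[0,\infty)$.

\begin{lemma}[Critical Curves]\label{lem:geo}
\leavevmode
\begin{enumerate}
\item[(i)] The equation $(s+a)(s+1)+w=0$ has a root with $\re s>0$ if and only if $w\notin\Pi$.
\item[(ii)] Let $q>1$ and $y>0$. Then $yw(q,\mu)\in\Pi$ for all $\mu$ with $|\mu|=q^\kappa$ if and only if $y\le\Psi(q,\kappa)$.
\item[(iii)] As $q\to\infty$, $\Psi(q,0)$ decreases to
\begin{equation}\label{eq:b0}
b_0=\tfrac12(1+a)(1+\sqrt a)^2.
\end{equation}
Moreover, $(1-2\kappa)b_\kappa$ is nondecreasing. Hence $b_\kappa$ increases strictly to infinity, and $\kappa^*<\frac12$.
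\end{enumerate}
\end{lemma}
\begin{proof}
(i) The roots are $-a_+/2\pm\sqrt\chi$, where $\chi=a_-^2/4-w$. Since $2(\re\sqrt\chi)^2=|\chi|+\re\chi$, both lie in $\re s\le0$ exactly when $(\im\chi)^2\le a_+^2(a_+^2/4-\re\chi)$. This is the condition $w\in\Pi$.

(ii) For $\mu=q^\kappa e^{\jmath\theta}$ we have $w(q,\mu)=1-A\cos\theta+\jmath B\sin\theta$. The inclusion therefore means that
\[
h(t)=y^2B^2(t^2-1)+a_+^2\big(y(1-At)+a\big)
\]
is nonnegative on $[-1,1]$. Put $\xi=yB^2$. The minimizer of $h$ on $\mathbb R$ is $t^*=a_+^2A/(2\xi)$, and
\[
B^2h(t^*)=-\xi^2+a_+^2\xi+a_+^2aB^2-a_+^4A^2/4.
\]
The larger root of this quadratic in $\xi$ is $B^2\Psi>a_+^2/2$. Thus $t^*\in(0,1)$ whenever $y\ge\Psi$. The inclusion consequently holds for $y=\Psi$ and fails for $y>\Psi$. For $y<\Psi$, it follows from convexity and $0\in\Pi$.

(iii) For $\kappa=0$ we have $A=1$ and $\Psi=a_+(a_++2\sqrt aB)/(2B^2)$, where $B$ increases to $1$. This proves \eqref{eq:b0}. In general, write $q=e^{2\eta}$ and $\nu=1-2\kappa$. Then $A=\cosh(\nu\eta)/\cosh\eta$ and $B=\sinh(\nu\eta)/\cosh\eta$, so $A$, $B$ and $B/\nu$ increase with $\nu$. The product $B\Psi$ decreases in both $A$ and $B$. Hence $\nu\Psi=(\nu/B)(B\Psi)$ increases with $\kappa$. Taking the infimum over $q$ completes the proof.
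\end{proof}

\subsection{Guarantees for Every Contained Controller}
Different branch time constants produce different phase shifts. The next lemma gives one multiplier that handles all of them.

\begin{lemma}[Common Multiplier]\label{lem:mult}
For real $x$, let
\[
m=a_++2x^2-\jmath a_-x,\qquad P=a_+(a+x^2).
\]
Then $\re[m(a+\jmath x)]=P$ and $|m|\le3P/a$. If $t\ge0$ and $a_-(1-t)\ge0$, then
\begin{equation}\label{eq:mult}
\re\frac{mw}{1+\jmath xt}\ge-P\qquad\text{for all }w\in\Pi.
\end{equation}
\end{lemma}
\begin{proof}
The identity follows by expansion. The bound on $m$ follows from $|m|\le3(1+x^2)$ and $P\ge a(1+x^2)$. Next, define $F=F_0+F_1x^2$, $J=J_0+J_1x^2$ and $E=E_0+E_1x^2$ by
\begin{align*}
F_0&=a_+,&F_1&=2-a_-t,\\
J_0&=a_-+a_+t,&J_1&=2t,\\
E_0&=a_-(1+at)+a_+at^2,&E_1&=a_+t^2.
\end{align*}
All six coefficients are nonnegative, and expansion gives
\[
m(1-\jmath xt)=F-\jmath xJ,\qquad P(1+x^2t^2)=aF+x^2E.
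\]
For $w=w_1+\jmath w_2\in\Pi$ we have $w_1\ge w_2^2/a_+^2-a$. Therefore
\[
\re[(F-\jmath xJ)w]=Fw_1+xJw_2\ge-aF-\frac{a_+^2x^2J^2}{4F}.
\]
It remains to show that $4FE\ge a_+^2J^2$. We have
\begin{align*}
4F_0E_0-a_+^2J_0^2&=a_+a_-(1-t)(3+a^2+a_+a_-t)\ge0,\\
4F_1E_1-a_+^2J_1^2&=4a_+t^2a_-(1-t)\ge0.
\end{align*}
By the Cauchy--Schwarz inequality,
$2\sqrt{FE}\ge2\sqrt{F_0E_0}+2\sqrt{F_1E_1}\,x^2\ge a_+J$.
\end{proof}

\begin{lemma}[From Frequency to Time]\label{lem:time}
Let Assumption~\ref{ass} hold in any time unit, and let $2\le p\le\infty$. Suppose that $\|Z(\jmath x)\|_p\le M_0$ for all real $x$. Then there are $M,r>0$, depending only on $a,b,T,M_0$, such that
\begin{multline}\label{eq:iss}
\|\tilde V(t)\|_\infty\le MN^{\kappa}\Big(e^{-rt}\|\tilde z(0)\|_\infty\\
+\sup_{t'}\|\tilde u(t')\|_\infty+\sup_{t'}\|d(t')\|_\infty\Big)
\end{multline}
holds for all $t\ge0$, with $\kappa=1/p$.
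\end{lemma}
\begin{proof}
Let $r=\min\{a/2,\ 1/(2T),\ 1/(2M_0(1+4bT))\}$. Consider $s$ with $-r\le\re s\le0$, and put $x=\im s$. Then $|1+sT_e|\ge\frac12$.

The matrix $\mathrm{diag}(C_k)\mathcal Y$ is symmetric. By the Schur test, the largest absolute row sum therefore bounds the $p$-norm of $\mathcal Y$ and of its differences. This gives
\[
\|\mathcal Y(s)\|_p\le4b,\qquad\|\mathcal Y(s)-\mathcal Y(\jmath x)\|_p\le4bTr.
\]
A Neumann series yields $\|Z(s)\|_p\le2M_0$, so $Z$ has no poles in $\re s\ge-r$. With $Z_\Gamma=(s+\Gamma)^{-1}$, the resolvent identity gives
\[
Z-Z_\Gamma=-Z_\Gamma(\mathcal Y-\mathcal YZ\mathcal Y)Z_\Gamma.
\]
The norm of this matrix is at most $(4b+32b^2M_0)/(a^2/4+x^2)$. Laplace inversion along $\re s=-r$ now shows that
\[
\|K(t)\|_p\le\big(1+(4b+32b^2M_0)/a\big)e^{-rt}.
\]
By the definition of $N$, $\|K(t)\|_\infty\le N^{1/p}\|K(t)\|_p$.

Solving the branch equations gives $\tilde V=K\tilde V(0)+K*f$, where
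\begin{align*}
f_k(t)&=\sum_{e\sim k}\pm\frac{\tilde I_e(0)}{C_k}e^{-t/T_e}-d_k(t)\\
&\quad+\sum_{\text{DGs }i\sim k}\int_0^t\frac{e^{-(t-t')/T_i}}{C_kR_iT_i}\,\tilde u_i(t')\,dt'.
\end{align*}
Thus $\|f(t)\|_\infty\le be^{-t/T}\|\tilde z(0)\|_\infty+b\sup\|\tilde u\|_\infty+\sup\|d\|_\infty$. Since $r\le1/(2T)$, integration gives \eqref{eq:iss}.
\end{proof}

\begin{theorem}[Bus-Voltage Guarantee]\label{thm:upper}
Let $0\le\kappa<\frac12$ and $b<b_\kappa$. Then every admissible MG satisfies \eqref{eq:iss}, with $M$ and $r$ depending only on $a,b,T,\kappa$. In particular, if $b<b_0$, every contained controller has a bus-voltage bound that is independent of the size and topology of the MG.
\end{theorem}
\begin{proof}
First let $\kappa>0$ and $p=1/\kappa$. Fix a real $x$, and let $\phi=Z(\jmath x)f$. Multiply row $k$ of $f=Z(\jmath x)^{-1}\phi$ by $C_k\overline{\phi_k}|\phi_k|^{p-2}$ and sum over $k$. The result is
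\begin{align}
\Theta&:=\sum_kC_kf_k\overline{\phi_k}|\phi_k|^{p-2}\nonumber\\
&=\sum_k(G_k+\jmath xC_k)|\phi_k|^p+\sum_e\frac{S_e}{R_e}\,\frac{w_e}{1+\jmath xT_e}.\label{eq:tell}
\end{align}
For a DG at bus $k$, $S_e=|\phi_k|^p$ and $w_e=1$. For a line between $k$ and $l$, $S_e=|\phi_k|^p+|\phi_l|^p$ and
\[
S_ew_e=(\phi_k-\phi_l)\big(\overline{\phi_k}|\phi_k|^{p-2}-\overline{\phi_l}|\phi_l|^{p-2}\big).
\]
If either endpoint value is zero, we may take $w_e=1$. Otherwise, label the ends so that $|\phi_k|\ge|\phi_l|$, and set $\mu=\phi_k/\phi_l$ and $q=|\mu|^p$. The right-hand side equals $|\phi_l|^p(\mu-1)(q/\mu-1)$. Hence $w_e=w(q,\mu)$ with $|\mu|=q^\kappa$. For $q=1$ this number is real and nonnegative. In all cases, Lemma~\ref{lem:geo}(ii) and $[0,\infty)\subset\Pi$ give $b_\kappa w_e\in\Pi$.

Assumption~\ref{ass} implies $\sum_eS_e/R_e\le b\|\phi\|_p^p$. Multiply \eqref{eq:tell} by $m$, and use $\re m>0$, \eqref{eq:norm} and Lemma~\ref{lem:mult}. We obtain
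\[
\re(m\Theta)\ge P(1-b/b_\kappa)\|\phi\|_p^p.
\]
H\"older's inequality gives $|\Theta|\le\|f\|_p\|\phi\|_p^{p-1}$. Consequently,
\begin{equation}\label{eq:res}
\|Z(\jmath x)\|_p\le\frac3{a(1-b/b_\kappa)}.
\end{equation}
If $b<b_0$, then $b_{1/p}\ge b_0$ for all finite $p>2$. Letting $p\to\infty$ extends \eqref{eq:res} to $\kappa=0$ and $p=\infty$. Lemma~\ref{lem:time} completes the proof.
\end{proof}

\subsection{Networks That Focus a Load Step}
A \emph{funnel} has parameters $q>1$ and $g,c>0$, and a depth $D\ge0$. Every bus has the same fixed capacitance $C$, load conductance $aC$, and one DG with $1/R_i=cC$. Every branch has $T_e=1$. Layer $\ell\in\{0,\dots,D\}$ has $n_\ell=\lceil q^\ell\rceil$ buses, identified with the $n_\ell$ equal subintervals of $[0,1]$. If two intervals in layers $\ell$ and $\ell+1$ overlap in a length $o>0$, their buses are joined by a line of conductance $gCq^{\ell+1}o$. The single bus in layer zero is the \emph{root}, with index $0$.

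Funnels are connected and planar, and their degrees are bounded in terms of $q$. For integer $q$, a funnel is the $q$-ary tree with identical lines of conductance $gC$. In general, put $\theta_\ell=q^\ell/n_\ell$, so that $0\le1-\theta_\ell\le q^{-\ell}$. A bus in layer $\ell$ has total conductance $gC\theta_\ell$ toward the preceding layer and $qgC\theta_\ell$ toward the next, when these layers exist. Hence the funnel is admissible if $c+g(1+q)\le b$. Its size satisfies
\begin{equation}\label{eq:size}
q^D\le N\le2q^{D+1}/(q-1).
\end{equation}

For $0<\kappa<\frac12$, we call the parameters \emph{$\kappa$-resonant with rate $\varsigma>0$} if there are complex $s,\mu$ with $\re s=\varsigma$, $|\mu|=q^\kappa$, and
\begin{equation}\label{eq:disp}
(s+a)(s+1)+c+g(1+q-\mu-q/\mu)=0.
\end{equation}
This describes an inward wave whose amplitude grows by the factor $|\mu|$ per layer. It loses energy as it travels, but the remaining energy is shared by fewer capacitors.

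\begin{lemma}[Focusing]\label{lem:focus}
For $\kappa$-resonant parameters and $s$ as in \eqref{eq:disp}, there is $K_0>0$, independent of $D$, such that $\sum_k|Z_{0k}(s)|\ge K_0N^\kappa$.
\end{lemma}
\begin{proof}
Put $\xi=(s+a)(s+1)+c$. On infinite sequences, with the convention $\phi_{-1}=\phi_0$, define
\[
(\mathcal A\phi)_\ell=g\theta_\ell\big[(\phi_\ell-\phi_{\ell-1})+q(\phi_\ell-\phi_{\ell+1})\big].
\]
Let $\mathcal H$ be the Hilbert space with squared norm $\sum_\ell n_\ell|\phi_\ell|^2$. On $\mathcal H$, the operator $\mathcal A$ is bounded, self-adjoint and nonnegative, since its quadratic form is $g\sum_\ell q^{\ell+1}|\phi_\ell-\phi_{\ell+1}|^2$. Both $s+a$ and $s+1$ have positive real part, so $\xi\notin(-\infty,0]$. Therefore $\xi+\mathcal A$ is invertible on $\mathcal H$.

Let $\phi^\circ_\ell=\mu^{-\ell}$. This sequence is not in $\mathcal H$, because $\kappa<\frac12$. However, \eqref{eq:disp} gives
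\[
((\xi+\mathcal A)\phi^\circ)_\ell=\xi(1-\theta_\ell)\mu^{-\ell},\qquad\ell\ge1,
\]
so $(\xi+\mathcal A)\phi^\circ\in\mathcal H$. Choose $\phi'\in\mathcal H$ with the same image, and put $\phi=\phi^\circ-\phi'$. Then $\phi\ne0$ and $(\xi+\mathcal A)\phi=0$. This recurrence determines $\phi$ from $\phi_0$, so $\phi_0\ne0$. Also $\phi'_\ell=O(q^{-\ell/2})$, and thus $\phi_\ell=O(q^{-\kappa\ell})$.

In the funnel of depth $D$, assign the value $\phi_\ell$ to every bus in layer $\ell$. The vector $f=Z(s)^{-1}\phi$ vanishes outside the last layer. There its entries have modulus
\[
gq\theta_D|\phi_D-\phi_{D+1}|/|1+s|=O(q^{-\kappa D}).
\]
The claim follows from $|\phi_0|\le\|f\|_\infty\sum_k|Z_{0k}(s)|$ and \eqref{eq:size}.
\end{proof}

The converters act through the same amplifying network as the loads. The next lemma compares the two effects.

\begin{lemma}[Load Steps Against Bounded Inputs]\label{lem:step}
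Fix a funnel and an initial state. For each set $\mathcal S$ of buses, choose an input $u^{\mathcal S}$, and let $V^{\mathcal S}$ be the response to this input and the step $\delta1_{\mathcal S}$. Suppose that
$\|u^{\mathcal S}(t)-u^{\mathcal S'}(t)\|_\infty\le U(t)$ for all $\mathcal S,\mathcal S'$, where $U$ is bounded and nondecreasing. Let
$X=\max_{\mathcal S}\sup_t|V_0^{\mathcal S}(t)-V_0(0)|$. Then, for $\re s=\varsigma>0$,
\begin{equation}\label{eq:step}
X\ge\frac{\varsigma}{2|s|}\big(\delta-2c\hat U(\varsigma)\big)\sum_k|Z_{0k}(s)|.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\delta>2c\hat U(\varsigma)$. Let $H(t)=\int_0^tK(t')\,dt'$ and $\psi(t)=\sum_k|H_{0k}(t)|$. Both functions are bounded. Fix $t$, take $\mathcal S=\{k:H_{0k}(t)<0\}$, and let $\mathcal S'$ be its complement.

In $V_0^{\mathcal S}(t)-V_0^{\mathcal S'}(t)$, the initial state cancels and the loads contribute $\delta\psi(t)$. The input difference acts through
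\[
\frac{cZ(s)}{1+s}=c\hat H(s)\Big(1-\frac1{1+s}\Big).
\]
Since $U$ is nondecreasing, the last factor maps a signal bounded by $U$ to a signal bounded by $2U$. Hence, for every $t$,
\[
2X\ge\delta\psi(t)-2c(\psi*U)(t).
\]
Multiplying by $e^{-\varsigma t}$ and integrating gives
$2X/\varsigma\ge(\delta-2c\hat U(\varsigma))\hat\psi(\varsigma)$.
Finally, $\hat\psi(\varsigma)\ge\sum_k|\hat H_{0k}(s)|$ and $\hat H(s)=Z(s)/s$.
\end{proof}

\begin{theorem}[Unavoidable Excursions]\label{thm:lower}
Consider the funnels with fixed $\kappa$-resonant parameters of rate $\varsigma$.
\begin{enumerate}
\item[(i)] Let $\delta>4c\Delta/\varsigma$. There is $K_1>0$ such that, for every depth and every initial state, some load step forces
\begin{equation}\label{eq:lower}
\sup_{t\ge0}|V_0(t)-V_0(0)|\ge K_1N^\kappa
\end{equation}
for all contained inputs.
\item[(ii)] Let $\delta>4c\Delta_2/\varsigma$, and apply the controller \eqref{eq:nested} with fixed $k_v,\alpha,\sigma_{\max}$. Suppose that $\|z(0)\|_\infty$, $|I_k^{\rm cte}|$ and $\Lambda_i$ are bounded independently of the depth. There are $\tau^*,K_1>0$ such that, if all $\tau_i\ge\tau^*$, some load step gives \eqref{eq:lower}. These constants do not depend on the depth, the outer loop or the initial controller states. For $\Delta_2=0$, this applies to every $\delta>0$.
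\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $K_1=K_0(\varsigma\delta-4c\Delta)/(2|s|)$. Suppose that each of the finitely many steps admits a contained input violating \eqref{eq:lower}. With these inputs, $X<K_1N^\kappa$. This contradicts Lemmas~\ref{lem:focus} and~\ref{lem:step} with $U=2\Delta$.

(ii) The inputs and loads are uniformly bounded. Thus \eqref{eq:mg} gives $\|\dot z\|_\infty\le\gamma\|z\|_\infty+M_1$, where $\gamma=\max\{3,a+c+g(1+q)\}$. It follows that $|\Lambda_iI_i(t)|\le M_2e^{\gamma t}$ for every DG. Here $M_1$ and $M_2$ are independent of the depth, the set $\mathcal S$, the $\tau_i$ and the outer loop. Since $|v|\,\mathrm{sech}^2(v/\Delta_1)\le\Delta_1$,
\[
\Big|\frac d{dt}\Delta_1\tanh\frac{v_i}{\Delta_1}\Big|
\le\frac{\alpha\Delta_1+k_v\sigma_{\max}+k_vM_2e^{\gamma t}}{\tau^*}.
\]
The integral channel therefore moves by at most $M_3e^{\gamma t}/\tau^*$ from its initial value, which is the same for all steps. Lemma~\ref{lem:step} applies with
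\[
U(t)=2\Delta_2+2\min\{\Delta_1,\ M_3e^{\gamma t}/\tau^*\}.
\]
By dominated convergence, $\hat U(\varsigma)\to2\Delta_2/\varsigma$ as $\tau^*\to\infty$. Choose $\tau^*$ so that $2c\hat U(\varsigma)<\delta$, and apply Lemma~\ref{lem:focus}.
\end{proof}

\subsection{Sharpness}
\begin{theorem}[Sharp Threshold and Exponent]\label{thm:sharp}
For all fixed $\Delta,\delta>0$,
\[
\lim_{n\to\infty}\frac{\log X^-(n)}{\log n}
=\lim_{n\to\infty}\frac{\log X^+(n)}{\log n}=\kappa^*.
\]
If $b<b_0$, both functions are bounded. If $b>b_0$, then $0<\kappa^*<\frac12$, and polynomial growth of $X^-$ already occurs on trees with identical buses, lines and DGs.
\end{theorem}
\begin{proof}
For $\kappa^*<\kappa<\frac12$ we have $b<b_\kappa$, and Theorem~\ref{thm:upper} gives $X^+(n)=O(n^\kappa)$. If $b<b_0$, it gives $X^+(n)=O(1)$. Lemma~\ref{lem:step}, applied to a single bus with small $c$, shows that $X^-(n)\ge X^-(1)>0$. This settles the case $\kappa^*=0$.

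Now let $0<\kappa<\kappa^*$. Strict monotonicity gives $b>b_\kappa$, so $\Psi(q,\kappa)<b$ for some $q>1$. By Lemma~\ref{lem:geo}, there is $\mu$ with $|\mu|=q^\kappa$ such that
$(s+a)(s+1)+bw(q,\mu)=0$ has a root $s_0$ with $\re s_0>0$. Take $0<c<b$ and $g=(b-c)/(1+q)$. The resulting funnels are admissible, and \eqref{eq:disp} becomes
\[
(s+a)(s+1)+c+(b-c)w(q,\mu)=0.
\]
For small $c$, this equation has a root with real part $\varsigma\ge\frac12\re s_0$, and also $\delta>4c\Delta/\varsigma$. Theorem~\ref{thm:lower}(i) applies. By \eqref{eq:size}, consecutive funnel sizes have a bounded ratio. Hence $X^-(n)$ is at least a positive constant times $n^\kappa$.

Finally, let $b>b_0$. By Lemma~\ref{lem:geo}(iii), $\Psi(q,0)<b$ for a large integer $q$. By continuity, $\Psi(q,\kappa)<b$ for some $\kappa>0$. Thus $\kappa^*>0$, and the preceding construction with this $q$ produces trees.
\end{proof}

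\begin{remark}[Scope of Sharpness]
The threshold is sharp for the class in Assumption~\ref{ass}. Particular topologies may behave better. The proof of Theorem~\ref{thm:sharp} uses weakly coupled DGs, whereas Theorem~\ref{thm:lower} allows any $c$ for which the parameters are resonant. At $b=b_0$, we prove only that the growth is $n^{o(1)}$.
\end{remark}

\section{Practical Guidelines for Bus-Voltage Guarantees}\label{sec:guide}
A size-independent bound can be obtained by sizing the components or by reserving enough of the band for fast feedback.

\begin{remark}[Plug-and-Play Sizing]
In physical units, the condition $b<b_0$ reads
\[
bT_0<\tfrac12(1+aT_0)\big(1+\sqrt{aT_0}\big)^2.
\]
Once $a,b,T$ are agreed, each bus can check Assumption~\ref{ass} locally. The right-hand side exceeds $\frac12$, so the rule
\[
C_k\ge2T\sum_{e\sim k}1/R_e
\]
suffices for every fixed $a>0$. It has the form of the familiar condition for a second-order filter to have no resonant peak. The right-hand side is also at least $4aT_0$, so $b<4a$ suffices for every fixed $T$. By Theorem~\ref{thm:sharp}, the constant $2$ cannot be lowered, as is seen by letting $a\to0$. Likewise, the constant $4$ cannot be raised, as is seen by taking $T\ge1/a$.
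\end{remark}

\begin{theorem}[Active Damping Within the Band]\label{thm:active}
Consider admissible MGs, with any $b>0$, in which each bus $k$ has exactly one DG $i$, and $1/R_i\ge cC_k$ for a fixed $c>0$. Let $\tilde z(0)=0$ and $\|d(t)\|_\infty\le\delta$, and apply
\[
u_i=V^*+\tilde V_k+R_i\tilde I_i-12bL_i\big(\tilde I_i+6bC_k\tilde V_k\big).
\]
There is $M'$, depending only on $a,b,T,c$, such that $\|\tilde V(t)\|_\infty\le M'\delta$ and $\|\tilde u(t)\|_\infty\le M'\delta$ for all $t$. In particular, the input is contained if $M'\delta\le\Delta$.
\end{theorem}
\begin{proof}
The closed-loop deviations obey the equations of an MG with constant sources, in which each DG branch has conductance $6bC_k$ and time constant $1/(12b)$. This MG satisfies Assumption~\ref{ass} with $a$, $7b$ and $\max\{T,1/(12b)\}$. Its matrix $Z(\jmath x)^{-1}$ is the sum of a line part, of maximum norm at most $2b$, and a diagonal part with entries
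\[
\jmath x+\frac{G_k}{C_k}+\frac{6b}{1+\jmath x/(12b)}.
\]
For $|x|\le12b$, their real parts are at least $3b$. For $|x|>12b$, their imaginary parts have modulus at least $6b$. Thus $\|Z(\jmath x)\|_\infty\le1/b$, and Lemma~\ref{lem:time} gives $\|\tilde V\|_\infty\le M\delta$. The DG equation then gives $|\tilde I_i|\le6bC_kM\delta$. Substitution in the feedback law yields
$|\tilde u_i|\le(1+6b/c+144b^2T/c)M\delta$.
\end{proof}

This feedback acts around a given steady state and does not enforce current sharing. Together with Theorem~\ref{thm:lower}(i), it isolates the role of containment. On the same resonant funnels, the best achievable excursion is bounded if $\Delta/\delta$ is large, and grows polynomially if $\Delta/\delta$ is small.

\begin{remark}[Buses Without a DG]
Theorem~\ref{thm:active} does not extend to arbitrary DG placements. Take two copies of a resonant funnel and remove their DGs. Join the two copies of each bus to a new bus carrying a DG, using lines with conductance $cC$ and $T_e=1$. The difference between the copies obeys the funnel equations with zero input. With the notation of Lemma~\ref{lem:step}, a step on $\mathcal S$ in one copy and on $\mathcal S'$ in the other separates the root deviations by $\delta\psi(t)$. Since $\sup_t\psi\ge\varsigma\hat\psi(\varsigma)$, the excursion is at least of order $\delta N^\kappa$. This holds for every $\delta>0$ and every input.
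\end{remark}

\section{Case Study}\label{sec:case}
We build $q$-ary trees from component values in Table~I of \cite{slow}. Each line has $0.15\,\Omega$ and $300\,\mu$H, and each DG has $0.075\,\Omega$ and $150\,\mu$H. Each bus has $2.2$\,mF and a load conductance of $1/30$\,S. The band is $48\pm2.4$\,V. The time unit is $2$\,ms, and
\[
a=1/33,\qquad g=200/33,\qquad c=400/33.
\]
Equation \eqref{eq:disp} becomes
\[
\mu+q/\mu=3+q+(33s^2+34s+1)/200.
\]
It is solved by $s=\varsigma+\jmath x$ and $\mu=-\jmath|\mu|$, where
\begin{gather*}
x^2=\varsigma^2+\frac{601+200q+34\varsigma}{33},\qquad
y=\frac{x(34+66\varsigma)}{200},\\
|\mu|=\tfrac12\big(\sqrt{y^2+4q}-y\big),\qquad x>0.
\end{gather*}
The modulus $|\mu|$ decreases continuously to zero as $\varsigma$ increases. Table~\ref{tab} evaluates these formulas at $\varsigma=0$, with the exponents rounded down. Each family is therefore $\kappa$-resonant for every positive $\kappa$ up to the listed value.

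\begin{table}[h]
\centering
\caption{Amplification on radial grids}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Branching $q$ & $x$ & Gain per layer $|\mu|$ & Exponent\\\hline
2 & 5.508 & 1.022 & 0.030\\
3 & 6.033 & 1.294 & 0.234\\
4 & 6.516 & 1.521 & 0.302\\\hline
\end{tabular}
\end{table}

Even binary trees are resonant. For $q=3$, the choice $\varsigma=\frac14$ gives $\kappa\approx0.11$. Theorem~\ref{thm:lower}(i) then covers steps above $512$\,A per bus, which is far beyond the DG ratings. Theorem~\ref{thm:lower}(ii) has no such restriction for the base-case choice $\Delta_2=0$ of \cite{slow}. For any fixed step size and sufficiently slow integrators, the excursion is at least a positive constant times $N^{0.234}$, whatever the communication graph and its speed. We do not claim that the integrator time constant used in \cite{slow} exceeds $\tau^*$.

\section{Conclusion and Further Work}\label{sec:conc}
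For linear DC MGs with local component bounds, containment at the converters gives a size-independent bus-voltage bound below the threshold \eqref{eq:b0}. Above it, the worst excursion over the class grows with the exponent \eqref{eq:kappa}, and no contained controller lowers this exponent. Stability at every network size and containment of every source therefore do not suffice for a scalable guarantee at the loads.

The constants in our estimates are conservative, and the lower bounds use coordinated load steps in large networks. Sharper constants, the behavior exactly at the threshold, and constant-power loads remain to be studied.

\end{document}
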